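# A short convergence proof for the Bregman primal–dual method with line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Jiang and Vandenberghe for the Bregman primal–dual method with line search. The setting is theirs: a convex problem with linear equality constraints, and a strongly convex kernel whose proximal steps stay in the interior of its domain. The proof rests on one inequality, which says that an explicit convex function is minimized at the point just computed. Summing this inequality gives the $O(1/k)$ ergodic rate. Taking a limit in it gives convergence of the iterates, if there is a saddle point in the domain of the kernel and the Bregman distance has closed sublevel sets. Three further hypotheses of the original theorem are not needed. We also show that, for an infeasible starting point, the original ergodic bounds in general require an extra constant or a modified initialization. Both versions are proved.

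## 1 Introduction

A line search lets a primal–dual proximal method run without estimates of operator norms or strong convexity constants, but it usually complicates the analysis. In this paper we show that for the problem

$$\begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & Ax=b, \end{array} \tag{1}$$

with $f$ closed and convex and $A\in\mathbf R^{m\times n}$, the complication can be avoided.

The method we study is the Bregman variant of the Chambolle–Pock algorithm [1] that Jiang and Vandenberghe [7] developed for sparse semidefinite programming. Their main result is an $O(1/k)$ bound on an exact penalty function at the averaged iterates [7, (49)]. It comes with a lower bound on the step sizes, a bound on the duality gap, and a proof that the iterates converge.

**Contributions** We prove all four statements, using no result from [7] or from the other papers cited below. The simplification has three parts.

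- The original analysis of one iteration [7, (41)–(45)] combines the three-point identity for Bregman distances, the dual updates of two consecutive iterations, and two expansions of inner products into squares. We replace it with one observation: the slack in the desired inequality is constant in the dual comparison point, and the new primal iterate minimizes it in the primal comparison point.
- The dual extrapolation is an explicit gradient step on the Lagrangian. The line search test therefore reduces to a comparison of two distances, which shows at once that the minimum slack is nonnegative.
- Convergence of the iterates follows from the same inequality. There is no separate limit argument for the primal and dual optimality conditions, and no use of maximal monotonicity.

For the iterates we assume, as in [7], a saddle point in the domain of the kernel and closed sublevel sets of the distance. We drop the other three assumptions of [7, §3.3.4]: that the line search parameter $\delta$ is less than one, that the extrapolation parameters are bounded, and that $d(x,y_k)\to0$ whenever $y_k\to x$, even for $x$ on the boundary of the domain.

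One point in the original statement needs a correction. Its proof uses the dual update at index $-1$, and the prescribed start $z_{-1}=z_0$ satisfies that equation only if $Ax_0=b$. We obtain exactly the original ergodic bounds whenever the equation holds, and one can always choose $z_{-1}$ so that it does. For $z_{-1}=z_0$ and infeasible $x_0$ we obtain the same rate with an explicit extra constant. An example shows that the bounds can fail at every iteration if this constant is omitted.

**Related work** The line search of [7] is adapted to objectives with a smooth term in [6, 8]. It is related to the Euclidean line search of Malitsky and Pock [10]. The use of an exact penalty to state the rate comes from Shefi and Teboulle [12], by way of [7].

The ideas behind our proof have clear precedents. Predicting the multiplier by an explicit gradient step is the idea of Chen and Teboulle's predictor–corrector proximal multiplier method [3]. For problem (1) it gives a linearized augmented Lagrangian method. Xu [14] analyzes a Euclidean version with backtracking on the primal step, and He, Wang, and Yu [5] analyze a Bregman version with constant steps. Malitsky [9] treats the Euclidean method with constant steps by eliminating the dual variable. For that method, convergence at the limiting step size, which corresponds to $\delta=1$, is known [4].

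Our inequality (12) is of the kind used for the hybrid proximal method of Solodov and Svaiter [13] and for Nemirovski's mirror-prox method [11]. The reduced test (11) is a relative error criterion in the spirit of [13]. That the difference of two Bregman distances is affine in their common first argument is the fact underlying the three-point identity [2]. We claim none of these ideas. What we add is the reduction of the line search theorem to a single minimization, the weaker hypotheses, and the treatment of the first iteration.

**Outline** Section 2 states the assumptions and the algorithm. Section 3 contains the theorem and its proof. Section 4 gives the example that shows the need for the correction.

## 2 Bregman primal–dual method

### 2.1 Bregman distance

The kernel $\phi$ is a convex function that is continuously differentiable on the nonempty set $U=\mathbf{int}(\mathbf{dom}\,\phi)$. Its Bregman distance is

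$$d(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y),\qquad x\in\mathbf{dom}\,\phi,\quad y\in U.$$

This function is nonnegative, and it is continuous in $y$ on $U$. We write $C=\mathbf{dom}\,f\cap\mathbf{dom}\,\phi$ and adopt two standing assumptions from [7].

**A1.** For all $\tau>0$, $a\in\mathbf R^n$, and $y\in U$, the function $\tau f(x)+a^Tx+d(x,y)$ has a unique minimizer $\mathrm{prox}^d_{\tau f}(y,a)$, and this minimizer lies in $U$.

**A2.** For some norm $\|\cdot\|$,

$$d(x,y)\ge\tfrac12\|x-y\|^2\qquad\text{for all } x\in C,\ y\in C\cap U. \tag{2}$$

We let $\|A\|=\sup_{\|x\|\le1}\|Ax\|_2$. The first-order optimality condition for $\hat x=\mathrm{prox}^d_{\tau f}(y,a)$ will be used in the form

$$\hat x\quad\text{minimizes}\quad \tau f(x)+\big(a+\nabla\phi(\hat x)-\nabla\phi(y)\big)^Tx. \tag{3}$$

To verify it, compare the objective in A1 at $\hat x$ and at $\hat x+t(x-\hat x)$, bound $f$ at the second point by convexity, divide by $t$, and let $t\downarrow0$.

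### 2.2 Duality theory

Let $L(x,z)=f(x)+z^T(Ax-b)$. A pair $(x^\star,z^\star)$ with $x^\star\in\mathbf{dom}\,f$ is a *saddle point* if $Ax^\star=b$ and $x^\star$ minimizes $L(\cdot,z^\star)$. In that case $x^\star$ and $z^\star$ are primal and dual optimal, and $L(x,z^\star)\ge f(x^\star)=L(x^\star,z)$ for all $x$ and $z$. In particular,

$$f(x)+\gamma\|Ax-b\|_2-f(x^\star)\ \ge\ (\gamma-\|z^\star\|_2)\,\|Ax-b\|_2 .$$

For $\gamma>\|z^\star\|_2$ the left-hand side is therefore nonnegative, and it vanishes only at solutions of (1).

### 2.3 Algorithm

Fix $\delta\in(0,1]$, positive numbers $\tau_{-1}$ and $\sigma_{-1}$, and starting points $x_0\in C\cap U$ and $z_0\in\mathbf R^m$. Iteration $k=0,1,\ldots$ computes

$$\bar z_{k+1}=z_k+\theta_k(z_k-z_{k-1}), \tag{4a}$$

$$x_{k+1}=\mathrm{prox}^d_{\tau_kf}(x_k,\tau_kA^T\bar z_{k+1}), \tag{4b}$$

$$z_{k+1}=z_k+\sigma_k(Ax_{k+1}-b), \tag{4c}$$

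with $\tau_k=\theta_k\tau_{k-1}$ and $\sigma_k=\theta_k\sigma_{k-1}$. The ratio $\beta=\sigma_k/\tau_k$ thus never changes. The user picks any $\bar\theta_k\ge1$, and $\theta_k$ is the first of the trial values $\bar\theta_k,\bar\theta_k/2,\bar\theta_k/4,\ldots$ for which

$$(z_{k+1}-\bar z_{k+1})^TA(x_{k+1}-x_k)\le\frac{\delta^2}{\tau_k}d(x_{k+1},x_k)+\frac1{2\sigma_k}\|z_{k+1}-\bar z_{k+1}\|_2^2. \tag{5}$$

The method with *constant parameters* is the case $\bar\theta_k=1$ with $\sqrt{\sigma_{-1}\tau_{-1}}\,\|A\|\le\delta$. Section 3.1 shows that no trial is then rejected.

We allow two choices of $z_{-1}$. One is $z_{-1}=z_0$, as in [7]. The other is defined by

$$z_0=z_{-1}+\sigma_{-1}(Ax_0-b), \tag{6}$$

which is (4c) for $k=-1$. The two choices agree when $Ax_0=b$.

## 3 Convergence analysis

The rates concern the weighted averages

$$x_k^{\rm avg}=\frac1{T_k}\sum_{i=0}^{k-1}\tau_ix_{i+1},\qquad z_k^{\rm avg}=\frac1{T_k}\sum_{i=0}^{k-1}\tau_i\bar z_{i+1},\qquad T_k=\sum_{i=0}^{k-1}\tau_i .$$

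Set $\epsilon=0$ if (6) holds. In the remaining case ($z_{-1}=z_0$ and $Ax_0\ne b$), set $\epsilon=\|z_1-z_0\|_2^2/(2\beta)$.

**Main result** *Under assumptions A1 and A2, the following statements hold for every $\delta\in(0,1]$, all $\bar\theta_k\ge1$, and both choices of $z_{-1}$.*

*(a) Every line search terminates, and*

$$\tau_k\ge\tau_{\min}=\min\Big\{\tau_{-1},\ \frac{\delta}{2\sqrt\beta\,\|A\|}\Big\}, \tag{7}$$

*where $\tau_{\min}=\tau_{-1}$ if $A=0$. Hence $\sigma_k\ge\beta\tau_{\min}$ and $T_k\ge k\tau_{\min}$.*

*(b) For all $k\ge1$, $x\in C$, and $z\in\mathbf R^m$,*

$$L(x_k^{\rm avg},z)-L(x,z_k^{\rm avg})\le\frac1{T_k}\Big(d(x,x_0)+\frac1{2\beta}\|z-z_0\|_2^2+\epsilon\Big). \tag{8}$$

*If $x^\star\in C$ solves (1), then for all $k\ge1$ and $\gamma\ge0$,*

$$f(x_k^{\rm avg})+\gamma\|Ax_k^{\rm avg}-b\|_2-f(x^\star)\le\frac1{T_k}\Big(d(x^\star,x_0)+\frac1{2\beta}(\gamma+\|z_0\|_2)^2+\epsilon\Big). \tag{9}$$

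*For $k\ge2$, both bounds remain true with $(1-\theta_1^2)\epsilon$ in place of $\epsilon$. With constant parameters, $\epsilon$ can be omitted from (8) for $k\ge2$ and from (9) for all $k\ge1$.*

*(c) Suppose there is a saddle point $(x^\star,z^\star)$ with $x^\star\in\mathbf{dom}\,\phi$, and that the sets $\{y\in U\mid d(x^\star,y)\le\alpha\}$ are closed in $\mathbf R^n$ for all $\alpha$. Then $(x_k,z_k)$ converges to a saddle point.*

The bound (7) is [7, (39)]. With $\epsilon=0$, the bounds (8) and (9) are [7, (48)] and [7, (49)].

### 3.1 Algorithm parameters

**Lower bound on the step sizes** We begin with part (a), for which the argument is essentially that of [7].

*Proof.* In any trial, let $u=z_{k+1}-\bar z_{k+1}$ and $v=x_{k+1}-x_k$. By Young's inequality and (2),

$$u^TAv-\frac1{2\sigma_k}\|u\|_2^2\le\frac{\sigma_k}2\|Av\|_2^2\le\sigma_k\|A\|^2d(x_{k+1},x_k).$$

So (5) holds whenever $\sqrt\beta\,\tau_k\|A\|\le\delta$, and the search terminates. If the first trial is accepted, then $\tau_k\ge\tau_{k-1}$. Otherwise the step $2\tau_k$ was rejected, so $2\sqrt\beta\,\tau_k\|A\|>\delta$. Induction gives (7). □

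**Reduced form of the test** Write $r_k=Ax_k-b$. For $k\ge1$, and for $k=0$ if (6) holds, we have

$$\bar z_{k+1}=z_k+\sigma_kr_k, \tag{10}$$

and the test (5) is equivalent to

$$\frac1{2\beta}\|z_{k+1}-\bar z_{k+1}\|_2^2\le\delta^2d(x_{k+1},x_k). \tag{11}$$

*Proof.* Substituting $z_k-z_{k-1}=\sigma_{k-1}r_k$ in (4a) gives (10). Subtracting (10) from (4c) gives $z_{k+1}-\bar z_{k+1}=\sigma_kA(x_{k+1}-x_k)$. The left-hand side of (5) therefore equals $\|z_{k+1}-\bar z_{k+1}\|_2^2/\sigma_k$. □

### 3.2 Analysis of one iteration

**Basic inequality** Define

$$D_k(x,z)=d(x,x_k)+\frac1{2\beta}\|z-z_k\|_2^2 .$$

For all $k\ge0$, $x\in C$, and $z\in\mathbf R^m$,

$$\tau_k\big(L(x_{k+1},z)-L(x,\bar z_{k+1})\big)\le D_k(x,z)-D_{k+1}(x,z)-g_k, \tag{12}$$

where $g_k$ is the value of $D_k-D_{k+1}$ at $(x_{k+1},\bar z_{k+1})$, that is,

$$g_k=d(x_{k+1},x_k)+\frac1{2\beta}\|\bar z_{k+1}-z_k\|_2^2-\frac1{2\beta}\|\bar z_{k+1}-z_{k+1}\|_2^2 . \tag{13}$$

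*Proof.* Consider

$$G(x,z)=D_k(x,z)-D_{k+1}(x,z)+\tau_k\big(L(x,\bar z_{k+1})-L(x_{k+1},z)\big).$$

The terms $\phi(x)$ and $\|z\|_2^2$ cancel in $D_k-D_{k+1}$. Up to an additive constant, $G(x,z)$ is therefore

$$\tau_kf(x)+\big(\tau_kA^T\bar z_{k+1}+\nabla\phi(x_{k+1})-\nabla\phi(x_k)\big)^Tx+\frac1\beta(z_{k+1}-z_k-\sigma_kr_{k+1})^Tz .$$

By (4c) this does not depend on $z$, and by (3) it is minimized at $x=x_{k+1}$. Hence $G(x,z)\ge G(x_{k+1},\bar z_{k+1})=g_k$. □

Inserting (10) and (11) in (13), we find that for $k\ge1$, and for $k=0$ if (6) holds,

$$g_k\ge(1-\delta^2)\,d(x_{k+1},x_k)+\frac1{2\beta}\|\sigma_kr_k\|_2^2\ge0. \tag{14}$$

### 3.3 Ergodic convergence

Part (b) follows by summation.

*Proof.* Add the inequalities (12) for the first $k$ iterations. Jensen's inequality gives

$$T_k\big(L(x_k^{\rm avg},z)-L(x,z_k^{\rm avg})\big)\le D_0(x,z)-D_k(x,z)-\sum_{i=0}^{k-1}g_i . \tag{15}$$

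We have $D_k\ge0$, and $g_i\ge0$ for $i\ge1$. Moreover $g_0\ge-\epsilon$. This is (14) if (6) holds, and otherwise it follows from (13) because $\bar z_1=z_0$. This proves (8). To obtain (9), take $x=x^\star$, and let $z$ be the vector of length $\gamma$ in the direction of $Ax_k^{\rm avg}-b$ (or $z=0$ if this residual is zero).

The two refinements only concern the case $\epsilon=\|\sigma_0r_1\|_2^2/(2\beta)$. Here (14) gives $g_1\ge\theta_1^2\epsilon$, so for $k\ge2$ the sum in (15) is at least $-(1-\theta_1^2)\epsilon$. With constant parameters $\theta_1=1$, and only (9) for $k=1$ remains. In that case the term $D_1$ in (15) absorbs $\epsilon$, since (2) gives

$$\epsilon=\frac{\sigma_0\tau_0}2\|A(x_1-x^\star)\|_2^2\le d(x^\star,x_1)\le D_1(x^\star,z). \qquad\square$$

### 3.4 Convergence of the iterates

**Monotonicity** At any saddle point $(x^\star,z^\star)$ with $x^\star\in\mathbf{dom}\,\phi$, the left-hand side of (12) is nonnegative. Therefore

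$$D_{k+1}(x^\star,z^\star)+g_k\le D_k(x^\star,z^\star). \tag{16}$$

By (14), the sequence $D_k(x^\star,z^\star)$ is nonincreasing from $k=1$ on, and from $k=0$ on if (6) holds. Also $\sum_kg_k\le D_0(x^\star,z^\star)$, so $g_k\to0$ and $\sigma_kr_k\to0$.

**Convergence** We now prove part (c). As usual for monotone sequences of this kind, it is enough to find one limit point that is a saddle point.

*Proof.* Since $D_k(x^\star,z^\star)$ is bounded, the iterates are bounded by (2), and the $x_k$ stay in a sublevel set of $d(x^\star,\cdot)$. This set is closed, so all limit points of $x_k$ lie in $U$.

By (7), $\sigma_k$ does not tend to zero, so $\sigma_k\le2\sigma_{k+1}$ for infinitely many $k$. Among these indices choose a subsequence along which $(x_k,z_k)$ converges, and call the limit $(\hat x,\hat z)$. Along this subsequence,

$$\bar z_{k+1}-z_k=\sigma_kr_k\to0,\qquad \|z_{k+1}-z_k\|_2=\sigma_k\|r_{k+1}\|_2\le2\|\sigma_{k+1}r_{k+1}\|_2\to0 .$$

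Since $g_k\to0$, (13) now gives $d(x_{k+1},x_k)\to0$. With (2), we conclude that $(x_{k+1},z_{k+1},\bar z_{k+1})\to(\hat x,\hat z,\hat z)$ along the subsequence.

Fix $x\in C$ and $z$. By continuity of $d(x,\cdot)$ on $U$, the right-hand side of (12) tends to zero along the subsequence. Dividing by $\tau_k\ge\tau_{\min}$ and using lower semicontinuity of $f$, we get

$$L(\hat x,z)\le L(x,\hat z)\qquad\text{for all } x\in C,\ z\in\mathbf R^m .$$

Taking $x=x_0$ shows that $L(\hat x,\cdot)$ is bounded above, so $\hat x\in\mathbf{dom}\,f$ and $A\hat x=b$. Taking $z=\hat z$ shows that $\hat x$ minimizes the convex function $L(\cdot,\hat z)$ on its neighborhood $U$, and hence on $\mathbf R^n$. Thus $(\hat x,\hat z)$ is a saddle point.

We can therefore apply (16) to $(\hat x,\hat z)$. The sequence $D_k(\hat x,\hat z)$ is nonincreasing for $k\ge1$, and it tends to zero along the subsequence by continuity of $d(\hat x,\cdot)$ on $U$. So the whole sequence tends to zero, and (2) gives $(x_k,z_k)\to(\hat x,\hat z)$. □

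## 4 Example

We show that $\epsilon$ cannot be removed when $z_{-1}=z_0$ and $Ax_0\ne b$. The step in [7] that fails in this case is its equation (44) for $i=1$, which relies on (6).

Take $n=m=1$, $A=1$, $b=0$, and $\phi(x)=x^2/2$, and let $f$ be the indicator function of $[0,\infty)$. Assumptions A1 and A2 hold, $(x^\star,z^\star)=(0,0)$ is a saddle point, and (4b) reads $x_{k+1}=\max\{0,\,x_k-\tau_k\bar z_{k+1}\}$. We start at $x_0=1$ and $z_{-1}=z_0=0$, and use $\delta=1$ and $\bar\theta_k=1$.

**Line search** With $\tau_{-1}=\sigma_{-1}=2$, the trials are as follows.

| $k$ | $\tau_k=\sigma_k$ | $\bar z_{k+1}$ | $x_{k+1}$ | $z_{k+1}$ | left side of (5) | right side of (5) | outcome |
|---|---|---|---|---|---|---|---|
| 0 | 2 | 0 | 1 | 2 | 0 | 1 | accepted |
| 1 | 2 | 4 | 0 | 2 | 2 | 5/4 | rejected |
| 1 | 1 | 3 | 0 | 2 | 1 | 1 | accepted |
| $\ge2$ | 1 | 2 | 0 | 2 | 0 | 0 | accepted |

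Hence $T_k=k+1$ and $x_k^{\rm avg}=2/(k+1)$ for all $k\ge1$. Both (9) with $\gamma=2$ and (8) with $(x,z)=(0,2)$ become

$$\frac4{k+1}\le\frac{5/2+\epsilon}{k+1}.$$

Without $\epsilon$, this is false for every $k\ge1$. In the example $\epsilon=2$ and $\theta_1=1/2$, so the refined constant is $(1-\theta_1^2)\epsilon=3/2$. The refined bounds thus hold with equality for all $k\ge2$.

**Constant parameters** With $\tau_k=\sigma_k=1$ we again have $x_1=1$ and $\bar z_1=0$. For $k=1$ and $(x,z)=(1,1)$, the bound (8) without $\epsilon$ would read $1\le1/2$. The restriction to $k\ge2$ for (8) in the last sentence of part (b) is therefore necessary.

## 5 Conclusions

Under assumptions A1 and A2, the analysis of the Bregman primal–dual method for problem (1) reduces to inequality (12). The primal update locates the minimum of the slack in that inequality, the dual update makes the slack independent of $z$, and the line search makes the minimum nonnegative, except possibly in the first iteration. The initialization (6) removes this exception at the cost of one product with $A$.

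The proof uses the equality constraints through (10), which requires a dual update that is affine in the residual. It does not cover a line search for the general objective $f(x)+g(Ax)$, other than through the reformulation with a splitting variable and the constraint $Ax=y$.
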